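\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSS}{\textup{RSS}}
\newcommand{\VSS}{\textup{VSS}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\nen}{\operatorname{ne}}
\newcommand{\dne}{\mathsf{d}_{\mathrm{ne}}}
\newcommand{\conv}{\operatorname{conv}}

\title{The price of border points in nearest-neighbor condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}~
A natural way to condense the training set of a nearest-neighbor classifier is to select only among its border points. We show that this restriction can be very expensive, whatever the algorithm. Let $\Delta$ be the ratio between the largest and smallest nearest-enemy distances. In Euclidean space of any fixed dimension $d\ge3$, there are training sets with a selective subset of four points, in which every selective subset of border points has size $\Omega(\Delta^{d/2-1})$. This is tight: we prove that the \VSS\ algorithm of Flores-Velazco and Mount, which selects only border points, is always within a factor $\Oh(\Delta^{d/2-1})$ of the smallest selective subset. For $d\ge4$, even a consistent subset of border points may need a constant fraction of the training set, while their \RSS\ algorithm selects $\Oh(1)$ points. Conversely, \RSS\ can exceed the number of border points by a factor exponential in $d$. We determine this factor, in terms of the kissing number, to within $\Oh(d)$.

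\section{Introduction}

The \emph{nearest-neighbor} (NN) \emph{rule} stores a training set $P\subset\R^d$ of $n$ labeled points, and gives each query the label of the closest stored point. \emph{Condensation} seeks a small subset of $P$ that still classifies all of $P$ correctly. The decision boundary of the rule is determined by the \emph{border points} of $P$, so it is tempting to look for this subset among them.

Flores-Velazco and Mount~\cite{FM19} proposed two condensation algorithms that differ on exactly this choice. \VSS\ selects only border points, and its guarantee is their number. \RSS\ may select any point, and its guarantee is in terms of the number of nearest-enemy points. In the two examples shown in~\cite{FM19}, the algorithms select almost the same number of points. In this paper we ask how far each guarantee can be improved, and find that in the worst case either algorithm can be far better than the other.

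\subsection{Preliminaries}

Distances are Euclidean, and $P$ has at least two classes. Points with different labels are \emph{enemies}. Each $p\in P$ has a \emph{nearest enemy} (NE) $\nen(p)$ at distance $\dne(p)$, with ties broken in any fixed way. Its \emph{NE ball} $B(p)$ is the open ball with center $p$ and radius $\dne(p)$. We write $\kappa$ for the number of distinct NE points, and
\[
\Delta=\max_{p\in P}\dne(p)\Big/\min_{p\in P}\dne(p).
\]
The \emph{margin} $\gamma$ is the smallest NE distance divided by the diameter of $P$, so $\Delta\le1/\gamma$.

A ball is \emph{empty} if its interior contains no point of $P$. A point of $P$ is a \emph{border point} if it lies, together with an enemy, on the boundary of an empty ball. Otherwise it is \emph{internal}. There are $k$ border points, and a \emph{border subset} is any set of them. In general position this is the usual definition by Delaunay edges. In degenerate position it allows every Delaunay triangulation at once, which only strengthens a lower bound for border subsets.

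A subset $S\subseteq P$ is \emph{consistent} if each $p\in P$ is strictly closer to some point of its class in $S$ than to all of its enemies in $S$. It is \emph{selective} if it meets every NE ball, which implies consistency. We write $\OPT$ for the minimum size of a selective subset.

Both algorithms of~\cite{FM19} scan $P$ by increasing NE distance. Call $p$ a \emph{trigger} if $B(p)$ contains no selected point when $p$ is scanned. \RSS\ selects each trigger. \VSS, as implemented in~\cite{FM19}, takes the largest empty ball that has $\nen(p)$ on its boundary and its center on the segment from $\nen(p)$ to $p$. It then selects another point of $P$ on that boundary. The ball has radius at most $\dne(p)/2$, so this is a border point in $B(p)$. Both outputs are selective.

Finally, the \emph{kissing number} $\tau_d$ is the largest number of unit vectors in $\R^d$ with pairwise angles at least $\pi/3$. It satisfies $\tau_d=2^{\Theta(d)}$~\cite{CS}. Asymptotic notation hides constants that depend on $d$, except in bounds written with $\tau_d$ or an explicit factor $d$, where the constants are absolute.

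\subsection{Related work}

Consistent subsets were introduced by Hart~\cite{Hart}, selective subsets by Ritter et al.~\cite{Ritter}, and the selection of all border points by Toussaint et al.~\cite{TBP}. Border points can be found in output-sensitive time~\cite{Bremner,Eppstein,FV22}. If the label of \emph{every} query must be preserved, they are the right points to keep: Rohrer and Weber~\cite{RW} proved that they form the unique smallest such subset in general position, although not always in degenerate position.

The closest work to ours is~\cite{FM19}, which proves $|\VSS|\le k$, $\kappa\le k$, and $|\RSS|\le\tau_d\,\kappa$. (The last factor is printed there as $\Oh((3/\pi)^{d-1})$, but the packing argument gives $\tau_d$.) That paper asks whether the resulting bound on \RSS\ in terms of $k$ can be improved. Its other open problem concerns the FCNN algorithm, which was later shown to have no $\Oh(\kappa)$ bound~\cite{FV20}.

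Approximation guarantees in terms of the margin go back to Gottlieb et al.~\cite{GKN}. Flores-Velazco and Mount~\cite{FM20} showed that \RSS\ is within a factor $\Oh(\log(1/\gamma))$ of $\OPT$ in doubling spaces, with better bounds in Euclidean space. We know of no earlier analysis of \VSS\ in terms of $\kappa$ or $\OPT$, and of no earlier bound on the gap between border subsets and $\OPT$.

Two of our tools are borrowed. Separating points by adding normal vectors to them is the idea of Dudley~\cite{Dudley} and of Bronshtein and Ivanov~\cite{BI} in convex approximation. Finding border points as extreme points after an inversion is the approach of Eppstein~\cite{Eppstein}.

\subsection{Our contributions}

Our main result is a lower bound for all selective border subsets, together with a matching upper bound for \VSS. Thus, for fixed $d\ge3$, the approximation ratio of \VSS\ is polynomial in $\Delta$, and no algorithm that selects only border points improves its worst case by more than a constant factor. The same holds with $1/\gamma$ in place of $\Delta$. We also measure each of the two algorithms against the parameter that bounds the other. The table summarizes our results. All the lower bounds use two classes.

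\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{||l|c|c|c|c||}
\hline
Subset & Compared with & Worst-case ratio & Dimension & Theorem\\ \hline\hline
Best selective border subset & $\OPT$ & $\Theta(\Delta^{d/2-1})$ & $d\ge3$ & \ref{thm:lower}, \ref{thm:upper}\\ \hline
Best consistent border subset & $\OPT$ & $\Theta(n)$ & $d\ge4$ & \ref{thm:consistent}\\ \hline
\VSS & $\OPT$ or $\kappa$ & $\Theta(\Delta^{d/2-1})$ & $d\ge3$ & \ref{thm:lower}, \ref{thm:upper}, \ref{thm:kappa}\\ \hline
\VSS & $\kappa$ & $\Theta(\log\Delta)$ & $d=2$ & \ref{thm:kappa}\\ \hline
\RSS & $k$ & $\Omega(\tau_d/d)$, $\le\tau_d$ & $d\ge2$ & \ref{thm:rss}\\ \hline
\end{tabular}
\end{center}

\section{Limits on condensation size}

We begin with the benchmark: in fixed dimension, an algorithm that may select internal points gets within a constant factor of $\OPT$. This is the angle argument of~\cite{FM19,FM20}, which we include for completeness.

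\begin{lemma}\label{lem:rss}
$\OPT\le|\RSS|\le\tau_d\min(\kappa,\OPT)\le\tau_d\,k$.
\end{lemma}

\begin{proof}
Distinct points $p,q\in\RSS$ satisfy $\|p-q\|\ge\max(\dne(p),\dne(q))$. If $x\notin\{p,q\}$ lies in the closures of both $B(p)$ and $B(q)$, then $pq$ is a longest side of the triangle $pxq$, and so $\angle pxq\ge\pi/3$. Hence at most $\tau_d$ points of \RSS\ share a nearest enemy. Likewise, each point $x$ of an optimal selective subset lies in $B(p)$ for at most $\tau_d$ points $p\in\RSS$ (for only one, if $x\in\RSS$). Finally, $\OPT\le|\VSS|\le k$.
\end{proof}

\subsection{The cost of border points}\label{sec:lower}

Fix $d\ge3$ and $0<\eps\le1/32$. Let $W$ be a maximal set of unit vectors in $\R^{d-1}$ such that $w\cdot w'\le1-\eps$ for distinct $w,w'\in W$. This is a $\sqrt{2\eps}$-net of a $(d-2)$-dimensional sphere, so $|W|=\Theta(\eps^{1-d/2})$. By maximality, every unit vector has inner product greater than $1/2$ with some member of $W$. Therefore $\conv W$ contains the ball of radius $1/2$ about the origin.

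The idea is to place red points just inside a blue cylinder. Distant blue points are then internal, and the NE ball of each one cuts off a different thin strip of the cylinder.

\begin{theorem}[Lower bound]\label{thm:lower}
For fixed $d\ge3$ and every $0<\eps\le1/32$, there is a two-class training set in $\R^d$ with $\Delta=\Theta(1/\gamma)=\Theta(1/\eps)$ and $\OPT\le4$, in which every selective border subset has size $\Omega(\Delta^{d/2-1})=\Omega(n)$.
\end{theorem}

\begin{proof}
Fix $w_0\in W$ and let $W_0=\{w\in W:\|w-w_0\|\le1/2\}$. As $\sqrt{2\eps}\le1/4$, every unit vector within distance $1/4$ of $w_0$ is within distance $\sqrt{2\eps}$ of $W_0$. Hence $|W_0|=\Theta(\eps^{1-d/2})$. In $\R^{d-1}\times\R$, take
\begin{align*}
&\text{red points} && r_w=((1-\eps)w,\,0) && (w\in W),\\
&\text{blue points} && b_w^\pm=(w,\,\pm3) && (w\in W),\\
&\text{blue points} && p_w=(30w/\eps,\,0) && (w\in W_0).
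\end{align*}
The smallest NE distance is $\sqrt{9+\eps^2}$, while the largest one and the diameter are $\Theta(1/\eps)$.

The subset $\{r_{w_0},b^+_{w_0},b^-_{w_0},p_{w_0}\}$ is selective. Indeed, each of the families $\{r_w\}$, $\{b^+_w\}$ and $\{b^-_w\}$ has diameter at most $2$ and NE distances at least $3$. Also, $\|p_w-p_{w_0}\|\le15/\eps<\dne(p_w)$.

Next we show that the points $p_w$ are internal. The convex hull of the points $b^\pm_w$ contains each point $(w,0)$ and the ball of radius $1/2$ about the origin. It therefore contains the ball of radius $\eps/2$ about each red point $r$. Consider an empty ball of radius $s$ and center $r+s\nu$, where $\|\nu\|=1$. Some $b=b_w^\pm$ satisfies $\nu\cdot(b-r)\ge\eps/2$, and emptiness gives
\[
13\ge\|b-r\|^2\ge2s\,\nu\cdot(b-r)\ge s\eps .
\]
So the ball has diameter at most $26/\eps$, and it cannot reach any $p_w$.

Finally, $\nen(p_w)=r_w$, so $B(p_w)$ lies in the halfspace $\{(x,z):x\cdot w>1-\eps\}$. By the definition of $W$, the only border points that can lie there are $b^+_w$ and $b^-_w$. A selective border subset must contain one of these two for every $w\in W_0$.
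\end{proof}

\subsection{A matching algorithm}

We now show that \VSS\ pays no more than this price. Number its triggers $p_1,p_2,\dots$ in the order they are scanned. Let $e_j=\nen(p_j)$, and let $b_j$ be the point selected for $p_j$. Let $c_j$ and $s_j$ be the center and radius of the empty ball used to select it, and define
\[
\pi_j(x)=\|x-c_j\|^2-s_j^2 .
\]
Then $\pi_j\ge0$ on $P$, and $\pi_j(e_j)=\pi_j(b_j)=0$. Points selected earlier lie well outside this ball:
\begin{equation}\label{eq:power}
\pi_j(b_i)\ge\tfrac12\|b_i-e_j\|^2\qquad\text{for } i<j.
\end{equation}
To see this, let $v=b_i-e_j$, and let $u$ be the unit vector from $e_j$ towards $p_j$. Since $b_i\notin B(p_j)$, we have $2\,\dne(p_j)\,u\cdot v\le\|v\|^2$. As $s_j\le\dne(p_j)/2$, it follows that $\pi_j(b_i)=\|v\|^2-2s_j\,u\cdot v\ge\|v\|^2/2$.

The next lemma counts the triggers at one scale and one location. A direct packing argument would give the exponent $d/2$. We remove one dimension by cutting all the segments $e_jb_j$ with a common hyperplane, and another by normalizing the centers $c_j$.

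\begin{lemma}\label{lem:pack}
Suppose that all NE distances lie in $[1,\Delta]$. Let $o\in\R^d$, $1\le\rho\le\Delta$ and $T=\Delta/\rho$. The number of indices $j$ with $\rho\le\|b_j-e_j\|<2\rho$ and $\|b_j-o\|<2\rho$ is $\Oh(T^{d/2-1})$ if $d\ge3$, and $\Oh(\log 2T)$ if $d=2$.
\end{lemma}

\begin{proof}
Translate and scale so that $o=0$ and $\rho=1$. For the indices in question, $\|b_j\|,\|e_j\|\le4$ and $\|c_j\|\le5T$. Split them into $\Oh(1)$ groups so that, within each group,
\begin{itemize}
\item all points $b_j$ lie in one axis-parallel cube of side $1/(2\sqrt d)$, and
\item one coordinate $z$, possibly with its sign reversed, satisfies $z(b_j-e_j)=\|b_j-e_j\|_\infty\ge1/\sqrt d$ for all $j$.
\end{itemize}
Fix a group. The cube has diameter $1/2$, so $\|b_i-e_j\|\ge1/2$, and \eqref{eq:power} gives $\pi_j(b_i)\ge1/8$ for $i<j$. Let $\zeta$ be the minimum of $z(b_j)$ over the group. Each segment $e_jb_j$ meets the hyperplane $z=\zeta$ at a point
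\[
m_j=(1-\lambda_j)e_j+\lambda_jb_j,\qquad 1/2\le\lambda_j\le1 .
\]

Let $t_j$ be the maximum of $1$ and the values $|y(c_j)|$ over all coordinates $y$ other than $z$. Put $a_j=c_j/t_j$. Since $c_j$ is equidistant from $b_j$ and $e_j$, we have $|c_j\cdot(b_j-e_j)|\le8$. By the choice of $z$, this gives $|z(c_j)|\le(d-1)t_j+8\sqrt d$. Hence $\|a_j\|=\Oh(1)$.

Now divide the group into buckets, each with a value $t$. The indices with $t_j=1$ form a special bucket, with $t=1$. Every other index has $y(a_j)=\pm1$ for some coordinate $y\ne z$. We bucket these by that coordinate, by the sign, and by the power $t$ of $1+\delta$ such that $t\le t_j<(1+\delta)t$, where $\delta=2^{-11}$.

Take $i<j$ in the same bucket, and write
\[
F(x)=\frac{\pi_j(x)}{t_j}-\frac{\pi_i(x)}{t_i}=\Big(\frac1{t_j}-\frac1{t_i}\Big)\|x\|^2+A(x),
\]
where $A$ is affine with gradient $2(a_i-a_j)$. For $\|x\|\le4$ we have $|F(x)-A(x)|\le16\delta/t=1/(128t)$. Moreover,
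\[
F(e_j)\le0,\qquad F(b_j)\le0,\qquad F(e_i)\ge0,\qquad F(b_i)\ge\frac1{16t}.
\]
Interpolating $A$ along the two segments gives $A(m_j)\le1/(128t)$ and $A(m_i)\ge3/(128t)$. Therefore
\begin{equation}\label{eq:mono}
(a_i-a_j)\cdot(m_i-m_j)\ge\frac1{128t}.
\end{equation}

By the inequality $\|X+Y\|^2\ge4X\cdot Y$, the points $a_j+m_j$ of a bucket are at pairwise distance at least $1/\sqrt{32t}$. They lie in a ball of radius $\Oh(1)$, so the special bucket has $\Oh(1)$ indices.

In any other bucket, $y(a_i-a_j)=0$ and $z(m_i-m_j)=0$. Thus \eqref{eq:mono}, and with it the separation, still holds after deleting both coordinates $y$ and $z$. Packing in $\R^{d-2}$ shows that the bucket has $\Oh(t^{(d-2)/2})$ indices. (For $d=2$ it has at most one.) Summing over the powers $t$ of $1+\delta$ in $[1,5T]$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $d\ge3$, \VSS\ selects $\Oh(\Delta^{d/2-1}\cdot\OPT)$ points. For $d=2$, it selects $\Oh(\log^2(2\Delta)\cdot\OPT)$ points.
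\end{theorem}

\begin{proof}
Scale $P$ so that its smallest NE distance is $1$, and let $S$ be an optimal selective subset. Since $b_j$ and $e_j$ are enemies, $1\le\|b_j-e_j\|\le2s_j\le\Delta$. Let $\rho$ be the power of two with $\rho\le\|b_j-e_j\|<2\rho$. Some $o\in S$ lies in $B(b_j)$, and then $\|b_j-o\|<\dne(b_j)<2\rho$. So every index is counted by Lemma~\ref{lem:pack} for some $o\in S$ and some power of two $\rho\in[1,\Delta]$. Sum over $o$ and $\rho$, noting that the sum over $\rho$ is geometric when $d\ge3$.
\end{proof}

\subsection{What about consistent subsets?}

One might blame Theorem~\ref{thm:lower} on selectivity, which makes a subset compete against enemies that it has discarded. From dimension four on, asking only for consistency does not help. We arrange a chain reaction, in which each selected point forces the selection of an enemy a little further around a circle.

\begin{theorem}\label{thm:consistent}
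For every $d\ge4$, there are arbitrarily large two-class training sets in $\R^d$ on which \RSS\ selects $\Oh(1)$ points, while every consistent border subset has $\Omega(n)$ points.
\end{theorem}

\begin{proof}
Embedding a training set in a higher dimension does not change its border points, so let $d=4$. Write points as $(x,y,z)$ with $x\in\R^2$, and let $v=(0,1,0)$. The training set consists of two shields, a tiny core near the origin, and probes near $\pm v$.

\medskip\noindent\emph{The shields.}
Let $\Sigma=\{v+1.01\nu:\|\nu\|=1,\ \nu\cdot v\ge-\sqrt3/2\}$. Its points are at distance $1.01$ from $v$, more than $1.23$ from $-v$, and hence more than $0.23$ from the origin. For a unit vector $\nu$, consider the open ball of radius $0.6$ about $v+0.6\nu$. It contains a point of $\Sigma$ if $\nu\cdot v\ge-\sqrt3/2$, and it contains the origin otherwise. By compactness, there are a finite set $H\subset\Sigma$ and a constant $0<a\le0.001$ such that:
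\begin{itemize}
\item[$(*)$] If $\|p-v\|\le a$, then every ball of diameter at least $1.2$ with $p$ on its boundary has a point of $H\cup\{0\}$ in its interior.
\end{itemize}
The shields are $H$, colored blue, and $-H$, colored red.

\medskip\noindent\emph{The core and the probes.}
Fix an odd integer $M\ge2/a$. Let $N$ be even, and put $\varphi=2\pi/N$, $\eta=\varphi^2$ and $L=2+4/\eta$. As $N$ grows, $(\cos M\varphi-\cos(M+1)\varphi)/\eta$ tends to $M+1/2$. So for all large $N$ we have $\eta\le1$ and
\begin{equation}\label{eq:gap}
a\cos M\varphi-\eta\;>\;a\cos(M+1)\varphi+\eta\;\ge\;\eta .
\end{equation}
For $j$ modulo $N$, let $w_j=(\cos j\varphi,\sin j\varphi)$ and $\sigma_j=(-1)^j$. The core $Q$ consists of
\begin{itemize}
\item the points $q_j=(w_j,\sigma_j\eta,2\sigma_j)$, blue for even $j$ and red for odd $j$;
\item the blue \emph{guards} $(0,\eta,\pm L)$ and the red guards $(0,-\eta,\pm L)$;
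\item a blue \emph{anchor} at the origin and a red anchor $(\xi w_0,0,0)$, where $0<\xi\le\eta/2$.
\end{itemize}
The probe $p_j=(aw_j,\sigma_j,0)$ has the color of $q_j$. The training set is the union of the shields, the probes, and the scaled core $\lambda Q$, so $n=2N+\Oh(1)$. Here $\lambda>0$ is sufficiently small in terms of $N$, independently of $\xi$. In particular $\lambda(L+1)\le a$, so $\lambda Q$ lies within distance $a$ of the origin. We choose $\xi$ last.

\medskip\noindent\emph{A small selective subset.}
Take the shields, the guards, the anchors, $\lambda q_0$, $\lambda q_1$, $p_0$ and $p_1$. Each $\lambda q_j$ is within distance $2\lambda$ of $\lambda q_0$ or $\lambda q_1$, and its enemies are farther than $2\lambda$. Each probe is within distance $2a$ of $p_0$ or $p_1$, and its enemies are at distance at least $1-a$. Hence $\OPT=\Oh(1)$, and $|\RSS|=\Oh(1)$ by Lemma~\ref{lem:rss}.

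\medskip\noindent\emph{The probes are internal.}
We claim that for every $\nu=(\nu_x,1,\nu_z)$ with $\|\nu_x\|\le1$ and every red $q\in Q$, some blue $q'\in Q$ satisfies
\begin{equation}\label{eq:beat}
\nu\cdot(q'-q)\ge\eta/2 .
\end{equation}
For a red guard, take the blue guard next to it. For the red anchor, $\nu\cdot q\le\eta/2$, while one of the blue guards has $\nu\cdot q'\ge\eta$. For a red $q_j$, we have $\nu\cdot q_j\le\|\nu_x\|-\eta-2\nu_z$, and there are two cases. If $\nu_z\ge-\eta/4$, choose an even $i$ with $\nu_x\cdot w_i\ge\|\nu_x\|\cos\varphi\ge\|\nu_x\|-\eta/2$. Then $\nu\cdot(q_i-q_j)\ge3\eta/2+4\nu_z\ge\eta/2$. If $\nu_z<-\eta/4$, the guard $(0,\eta,-L)$ gives a difference of at least $2\eta+(L-2)|\nu_z|-1\ge2\eta$. This proves the claim.

Suppose that an empty ball with center $c=(c_x,c_y,c_z)$ has a blue probe and a red point on its boundary. By $(*)$, its diameter is less than $1.2$. The red shield and the red probes are too far away, so the red point is $\lambda q$ for some $q\in Q$. Both $\|c\|$ and $\|c-v\|$ are within $a$ of the radius. Thus $\|c\|\le0.601$ and
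\[
|2c_y-1|=\big|\,\|c\|^2-\|c-v\|^2\big|<0.003 .
\]
It follows that $c_y>0.49>\|c_x\|$. Applying \eqref{eq:beat} to $\nu=c/c_y$ gives a point $q'\in Q$ with
\[
\|c-\lambda q\|^2-\|c-\lambda q'\|^2\ge0.49\lambda\eta-\lambda^2(L+1)^2>0,
\]
which contradicts emptiness. The argument for red probes is symmetric: $(*)$ holds for $-v$ and $-H$, and \eqref{eq:beat} holds with the colors exchanged and the signs of $y$ and $z$ reversed.

\medskip\noindent\emph{The chain reaction.}
Let $S$ be a consistent border subset. It contains no probe. Choose $\xi$ so that $2\lambda\xi$ is smaller than every positive difference between the norms of two training points other than the red anchor. If the red anchor were not in $S$, the origin would be closer to a blue point of $S$ than to any red one by more than $2\lambda\xi$, and the red anchor would be misclassified. So the red anchor is in $S$. It is closer to the blue point $\lambda q_0$ than are the blue anchor, the guards and the shields. Therefore $S$ contains some $\lambda q_i$.

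Now take any $\lambda q_i\in S$, and let $j=i+M$. Since $M$ is odd, $p_j$ is an enemy of $\lambda q_i$. So some other point of $S$ is strictly closer to $p_j$. This point is not in a shield, because $\|p_j-\lambda q_i\|\le1+2a<1.01-a$. For $q\in Q$,
\[
\|p_j-\lambda q\|^2=\|p_j\|^2-2\lambda\,p_j\cdot q+\lambda^2\|q\|^2 .
\]
We have $p_j\cdot q_i=a\cos M\varphi-\eta$. On the other hand, $p_j\cdot q\le\eta$ for the guards and anchors, and $p_j\cdot q_l\le a\cos(M+1)\varphi+\eta$ when the cyclic distance from $l$ to $j$ exceeds $M$. By \eqref{eq:gap}, for small $\lambda$ all of these points are farther from $p_j$ than $\lambda q_i$ is. Hence $S$ contains $\lambda q_l$ for some $i<l\le i+2M$. Going around the circle, we obtain $|S|\ge N/(2M)=\Omega(n)$.
\end{proof}

\subsection{Back to nearest enemies}

The examples so far have many NE points, so \VSS\ could still conceivably share the $\Oh(\kappa)$ guarantee of \RSS. It does not, even in the plane.

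Place an NE point $e$ at the origin, and write $x^*=x/\|x\|^2$. A point $x\ne0$ lies strictly inside the ball with center $c$ and radius $\|c\|$ if and only if $c\cdot x^*>1/2$. Thus, whenever $\nen(p)=e$,
\begin{equation}\label{eq:inv}
x\in B(p)\iff p\cdot x^*>1/2,
\end{equation}
and if $p$ is a trigger, \VSS\ selects a point $x\in P\setminus\{e\}$ that maximizes $p\cdot x^*$.

\begin{theorem}\label{thm:kappa}
\VSS\ selects $\Oh(\kappa\,\Delta^{d/2-1})$ points for fixed $d\ge3$, and $\Oh(\kappa\log2\Delta)$ points for $d=2$. Both bounds are attained, up to a constant factor, for every even $\kappa$ and arbitrarily large $\Delta$, by two-class training sets from which \VSS\ selects more than $n/2$ points.
\end{theorem}

\begin{proof}
For the lower bounds it suffices to treat $\kappa=2$, as we can then take distant copies. The only red point will be $e=0$. It is alone in its NE ball, and so it is selected.

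For $d\ge3$, let $W$ be as in Section~\ref{sec:lower}, and take the blue points
\[
q=(0,-1),\qquad b_w=(w,\eps-1),\qquad p_w=\tfrac2\eps\,(w,1)\qquad(w\in W).
\]
Then $\kappa=2$ and $\Delta=2\sqrt2/\eps$. The point $q$ is the first blue point scanned. Since $1<\|b_w-q\|<\|b_w\|$, it is alone in its NE ball and lies in every $B(b_w)$. So $q$ is selected, and no $b_w$ is a trigger. For $w'\ne w$,
\[
p_w\cdot q^*<0,\qquad p_w\cdot b_{w'}^*\le0,\qquad p_w\cdot p_{w'}^*\le p_w\cdot p_w^*=1<\frac2{\|b_w\|^2}=p_w\cdot b_w^* .
\]
By induction, every $p_w$ is a trigger and selects $b_w$. Hence \VSS\ selects $|W|+2$ of the $2|W|+2$ points.

For $d=2$, define blue points $b_0,\dots,b_m$ by $b_i^*=4^{-i}(1,-4^{-i}/2)$. For $1\le j\le m$, add a blue point $p_j$ in the direction $u_j=(4^{-j},1)$, with norm $4\cdot16^m+j$. Then $\kappa=2$ and $\Delta=\Theta(16^m)$. As the blue point closest to $e$, the point $b_0$ selects itself. No other $b_i$ is a trigger, because $b_i\cdot b_0^*\ge4^i$. The value
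\[
u_j\cdot b_i^*=4^{-i}(4^{-j}-4^{-i}/2)
\]
is negative for $i<j$, equals $16^{-j}/2$ for $i=j$, and is less than $16^{-j}/4$ for $i>j$. Also $u_j\cdot p_i^*<16^{-m}/2$ for all $i$. So $p_1,\dots,p_m$ are triggers in this order, and $p_j$ selects $b_j$. Hence \VSS\ selects $m+2$ of the $2m+2$ points.

The upper bound for $d\ge3$ follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:rss}. For $d=2$, scale so that the smallest NE distance is $1$, and consider the triggers $p_j$ with a given nearest enemy $e=0$. After splitting them into four sectors and rotating, we may assume that $p_j$ has direction $(\theta_j,1)$ with $|\theta_j|\le1$. Write $b_j^*=(x_j,y_j)$ for the inverse of the selected point. We count the indices with $x_j\ge0$, the others being symmetric.

Let $\ell_j(\theta)=x_j\theta+y_j$ and $f_j=\ell_j(\theta_j)$. Then $x_j\le1$ and $1/\Delta\le\|(\theta_j,1)\|/\|p_j\|\le f_j\le\sqrt2$. Take $i<j$, so that $\|p_i\|\le\|p_j\|$. By \eqref{eq:inv}, $\ell_i(\theta_j)\le\|(\theta_j,1)\|/(2\|p_j\|)$, which is less than $f_i$ and at most $f_j/2$. Hence $g=\theta_i-\theta_j$ is positive. The choice of $b_i$ gives $\ell_j(\theta_i)\le f_i$. Therefore
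\[
0\le x_jg\le f_i-f_j\qquad\text{and}\qquad x_ig\ge f_i-f_j/2\ge f_i/2 .
\]
It follows that $x_jf_jg\le f_j(f_i-f_j)\le f_i^2/4\le x_if_ig/2$. So the product $x_if_i$ at least halves from each index to the next. It is at most $\sqrt2$, and since $g\le2$, it is at least $1/(4\Delta^2)$ for every index but the last. There are thus $\Oh(\log2\Delta)$ indices.
\end{proof}

This time the fault lies with the selection rule. A better choice of border points meets both guarantees of~\cite{FM19} at once, up to a factor $d$.

\begin{theorem}\label{thm:both}
Every training set in $\R^d$ has a selective border subset of size at most $\min(k,\,d\,\tau_d\,\kappa)$.
\end{theorem}

\begin{proof}
Fix an NE point $e=0$, and apply the rule of \RSS\ only to the points $p$ with $\nen(p)=e$. As in Lemma~\ref{lem:rss}, this gives a set $R_e$ of at most $\tau_d$ points that meets all of their NE balls. Let $C$ be the convex hull of the origin and the points $x^*$ for $x\in P\setminus\{e\}$. For each $s\in R_e$, take the largest $t\ge1$ with $ts^*\in C$. This point lies in a proper face of $C$. By Carath\'eodory's theorem, it is a convex combination of at most $d$ vertices of $C$. Select those border points $x$ for which $x^*$ is one of these vertices.

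Suppose that $\nen(p)=e$ and $s\in R_e\cap B(p)$. Then $p\cdot ts^*>1/2$, so one of the vertices is a point $x^*$ with $p\cdot x^*>1/2$. Thus $x\in B(p)$, and in particular $x$ is an enemy of $e$. As $x^*$ is a nonzero vertex and $0\in C$, some vector $c$ satisfies $\max_{y\in C}c\cdot y=c\cdot x^*=1/2$. The ball with center $c$ and radius $\|c\|$ is empty, and has $x$ and $e$ on its boundary. So $x$ is a border point, and it was selected. Taking the union over all NE points proves the theorem.
\end{proof}

\subsection{What about RSS?}

It remains to compare \RSS\ with $k$, as asked in~\cite{FM19}. The next theorem shows that the bound $\tau_d\,k$ of Lemma~\ref{lem:rss} can be improved by at most a factor $\Oh(d)$, and the bound $\tau_d\,\OPT$ by at most an absolute constant.

\begin{theorem}\label{thm:rss}
For all $d\ge2$ and $m\ge1$, there is a two-class training set in $\R^d$ with $k\le(2d+1)m$ and $\OPT\le5m$, from which \RSS\ selects $\Omega(\tau_d\,m)$ points.
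\end{theorem}

\begin{proof}
We first find a set $U$ of $\Omega(\tau_d)$ unit vectors in $\R^{d-1}$ with pairwise distances greater than $1$, using a standard projection argument for spherical codes (cf.~\cite{KL}). Rotate an optimal kissing configuration of $\R^d$ at random, and keep the vectors whose last coordinate lies between $1/(4\sqrt d)$ and $1/(2\sqrt d)$. The last coordinate has density $\Omega(\sqrt d)$ on this interval, so some rotation keeps $\Omega(\tau_d)$ vectors. Delete their last coordinates and normalize. Two vectors with last coordinates $z$ and $z'$ now have inner product at most
\[
\frac{1/2-zz'}{\sqrt{(1-z^2)(1-z'^2)}}<\frac12 .
\]
The inequality is equivalent to $z^2+z'^2+3z^2z'^2<4zz'$, which holds because $z^2+z'^2\le\frac52zz'$ and $zz'\le\frac18$. Finally, rotate $U$ so that no $u\in U$ has first coordinate $u_1=0$.

Let $0<\eps<\min(1/(3\sqrt d),\,\min_{u\in U}|u_1|)$, and let $v_1,\dots,v_{d-1}$ be the standard basis of $\R^{d-1}$. Take a red point $e=0$ and the blue points
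\[
b^\pm=(0,\pm\eps),\qquad g_i^\pm=(\pm\eps v_i,\eps)\quad(1\le i<d),\qquad p_u=(u,0)\quad(u\in U).
\]
Consider an empty ball with center $(x,z)$ and with $e$ on its boundary. The points $b^\pm$ force $|z|\le\eps/2$, and the points $g_i^\pm$ force $|x_i|+z\le\eps$. So its diameter is at most $3\eps\sqrt d<1$. Thus every $p_u$ is internal, and $k\le2d+1$. The subset $\{e,b^+,b^-,g_1^+,g_1^-\}$ is selective, since $b^+$ lies in every $B(g_i^\pm)$, and one of $g_1^\pm$ lies in each $B(p_u)$.

\RSS\ begins by selecting $e$, $b^+$ and $b^-$, and so it skips every $g_i^\pm$. Each $p_u$ has NE distance $1$, and is at distance greater than $1$ from $b^\pm$ and from every other $p_{u'}$. Hence all the points $p_u$ are selected. To finish, take $m$ distant copies of this arrangement. The bound on the diameter of empty balls through red points still holds, so the points $p_u$ remain internal.
\end{proof}

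\section{Open problems}

Three gaps remain:
\begin{itemize}
\item Does every planar training set have a selective border subset of size $\Oh(\OPT)$? For \VSS\ in the plane, our bounds place the worst-case ratio to $\OPT$ between $\Omega(\log\Delta)$ and $\Oh(\log^2\Delta)$.
\item Does Theorem~\ref{thm:consistent} hold in dimension two or three?
\item Where does the worst-case ratio $|\RSS|/k$ lie between $\Omega(\tau_d/d)$ and $\tau_d$?
\end{itemize}

\end{document}
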